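\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}

\title{A Characterization of Calmness for Rank Minimization Problems\\ in Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing $\rank(X)+\psi(X)$ over a closed set of positive semidefinite matrices is equivalent to a program with a semidefinite complementarity constraint (SDCMPCC). Shen and Mitchell state that, for Lipschitz $\psi$, every local minimizer of this program is calm and hence a KKT point. We show that this can fail for a linear objective and strictly feasible linear constraints, and we give an exact replacement. On an arbitrary closed set, calmness for all semiconcave objectives, a class containing all $C^2$ functions, is equivalent to a randomized rounding property. This property is strictly weaker than the error bound behind the known criteria.

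We then find all patterns of positive semidefinite matrix completion for which every local minimizer is a KKT point, whatever the data. For semiconcave objectives they are the graphs that exclude four induced minors. For Lipschitz objectives they are the chordal graphs and the joins of a complete graph with a cycle. The same two classes describe when the penalty formulation is always exact.

\medskip\noindent
Keywords: rank minimization, calmness, exact penalty, matrix completion, induced minors

\noindent
AMS Classification: 90C33, 90C22, 15A83, 05C83
\end{abstract}

\section{Introduction to Calmness in the Rank Minimization Problem}

Positive semidefinite matrices of low rank are sought in covariance estimation, in the recovery of point configurations and in combinatorial optimization. We study the problem
\begin{equation}\label{eq:rank}
\begin{array}{ll}
\mbox{minimize} & \rank(X)+\psi(X)\\[3pt]
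\mbox{subject to} & X\in\C,
\end{array}
\end{equation}
where $\C$ is a nonempty closed subset of the cone $\Sn_+$ of positive semidefinite $n\times n$ matrices, and $\psi$ is locally Lipschitz on the space $\Sn$ of symmetric matrices.

Ding, Sun and Ye \cite{DSY} rewrote rank minimization as a mathematical program with semidefinite cone complementarity constraints (SDCMPCC). The usual constraint qualifications fail for such programs, so the existence of multipliers needs a separate argument. The main theorem of Shen and Mitchell \cite[Section 3.2]{SM} states that every local minimizer of the SDCMPCC is calm, and therefore a KKT point, with no assumption on $\C$. This is correct for constant $\psi$. Proposition~\ref{prop:counter} below shows that it is false in general. The statement therefore cannot be strengthened as it stands, and our aim is to determine when its conclusion holds.

Other work on the question proceeds through Lipschitz error bounds. Bi and Pan \cite{BP} proved such bounds for three feasible sets, among them the correlation matrices. Liu, Bi and Pan \cite{LBP} derived exact penalties from partial calmness. Qian, Pan and Liu \cite{QPL} gave transversality criteria that imply the bound for general closed sets. For affine constraints, Li and Luo \cite{LL} obtained multipliers under linear independence assumptions; see \cite{YGY} for related intersection rules. Without any assumption there is a H\"older bound \cite{CSZ}, which does not yield multipliers. In general nonlinear programming, Avakov, Arutyunov and Izmailov \cite{AAI} gave a sufficient condition for exact penalization that avoids the standard constraint qualification.

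Theorem~\ref{thm:general} gives a condition that is necessary and sufficient, for every closed $\C$. An error bound asks for one feasible matrix of low rank near a given $X$. For semiconcave objectives, the right requirement is a \emph{random} feasible matrix of low rank with small bias and small variance.

Our main results, Theorems~\ref{thm:smooth} and~\ref{thm:lip}, settle the question for positive semidefinite matrix completion, where the diagonal and the entries on the edges of a graph are prescribed. With semiconcave objectives, every local minimizer is calm for all data exactly when the graph avoids four induced minors. This class contains all chordal graphs, all outerplanar graphs and all wheels. With Lipschitz objectives the class is strictly smaller. For each graph in the difference the error bound fails for some data, so the criteria based on it cannot give our result.

The closest earlier result for completion problems that we know is due to Qi \cite{Qi}. He proved constraint nondegeneracy for chordal graphs when the prescribed principal submatrices are positive definite. Together with \cite{QPL}, this gives calmness in that case. Graph characterizations are known for other properties, such as completability \cite{GJSW,BJL}, singularity degree \cite{Tan} and the existence of low rank completions \cite{LV}. We borrow from that literature the use of clique sums, coning and contraction.

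The paper is arranged as follows. Section~\ref{sec:form} recalls the SDCMPCC. Section~\ref{sec:cq} contains the counterexample and the characterization for closed sets. Completion problems are treated in Section~\ref{sec:comp}, and the penalty formulation in Section~\ref{sec:pen}. Norms are Euclidean or Frobenius norms. The constants in $O(\cdot)$ may depend on the problem and on the reference point.

\section{The Complementarity Formulation and Its Local Minimizers}\label{sec:form}

Let $\U=\{U\in\Sn:0\preceq U\preceq I\}$. The SDCMPCC formulation of (\ref{eq:rank}) is
\begin{equation}\label{eq:P}
\begin{array}{ll}
\mbox{minimize} & f(X,U):=n-\tr U+\psi(X)\\[3pt]
\mbox{subject to} & X\in\C,\quad U\in\U,\quad \ip{X}{U}=0 .
\end{array}
\end{equation}
With eigenvalues in decreasing order, we write
\[
\C_r=\{X\in\C:\rank X\le r\},\qquad \tau_r(X)=\sum_{i>r}\lambda_i(X),\qquad f_\rho(X,U)=f(X,U)+\rho\ip XU .
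\]
The following description of the local minimizers is from \cite{SM}.

\begin{proposition}\label{prop:local}
Let $\bar X\in\C$ have rank $r$. Then $(\bar X,\bar U)$ is a local minimizer of (\ref{eq:P}) if and only if $\bar U$ is the orthogonal projector onto $\ker\bar X$ and $\bar X$ is a local minimizer of $\psi$ on $\C_r$.
\end{proposition}

\begin{proof}
The projector is the unique maximizer of the trace on the convex set $\{U\in\U:\ip{\bar X}U=0\}$. Matrices of $\C_r$ near $\bar X$ have rank exactly $r$, and their kernel projectors vary continuously. This proves necessity. Conversely, a feasible pair near $(\bar X,\bar U)$ has $\rank X\ge r$ and $\rank U\ge n-r$. Complementarity forces equality in both, so $X\in\C_r$ and $n-\tr U\ge r$.
\end{proof}

From now on $\bar U$ denotes the projector onto $\ker \bar X$.

\section{Constraint Qualification of the SDCMPCC Formulation on a Closed Set}\label{sec:cq}

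\subsection{Calmness and a Counterexample}

We use calmness in the sense of Clarke \cite{Cl}. The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone \cite{RW}.

\begin{definition}\label{def:calm}
A local minimizer $(\bar X,\bar U)$ of (\ref{eq:P}) is \emph{calm} if there is $\mu\geq0$ such that
\[
f(X,U)+\mu\big(\dist(X,\C)+\dist(U,\U)+|\ip XU|\big)\ \ge\ f(\bar X,\bar U)
\]
for all $(X,U)$ near $(\bar X,\bar U)$. It is a \emph{KKT point} if, for some $\rho\in\R$,
\begin{equation}\label{eq:kkt}
0\in\partial\psi(\bar X)+\rho\bar U+N_\C(\bar X),\qquad 0\in-I+\rho\bar X+N_\U(\bar U).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:calm}
For a local minimizer $(\bar X,\bar U)$ with $\rank \bar X=r$, the following are equivalent, and they imply that it is a KKT point.
\begin{enumerate}
\item[(i)] It is calm.
\item[(ii)] For some $\rho\geq0$ it is a local minimizer of $f_\rho$ on $\C\times\U$.
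\item[(iii)] For some $\rho\geq0$, we have $\psi(X)+\rho\tau_r(X)\ge\psi(\bar X)$ for all $X\in\C$ near $\bar X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Restricting to $\C\times\U$ shows that (i) implies (ii). The converse follows by projecting onto $\C\times\U$, since $f_\rho$ is locally Lipschitz.

Both (ii) and (iii) persist when $\rho$ increases, so assume that $1/\rho$ is below every positive eigenvalue of $\bar X$. For $X\in\C$ near $\bar X$,
\[
\min_{U\in\U}f_\rho(X,U)=\psi(X)+\sum_i\min\{1,\rho\lambda_i(X)\}=\psi(X)+r+\rho\tau_r(X).
\]
The minimum is attained at a spectral projector of $X$ that tends to $\bar U$ as $X\to\bar X$. Hence (ii) and (iii) are equivalent. Finally, (\ref{eq:kkt}) is the first order necessary condition for (ii).
\end{proof}

For constant $\psi$, condition (iii) is automatic. This recovers the theorem of \cite{SM} in that case.

\begin{lemma}\label{lem:spec}
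Let $\C$ be the intersection of $\Sn_+$ with an affine set, and let $\bar X=PP^T\in\C$.
\begin{enumerate}
\item[(a)] For $X$ near $\bar X$, we have $\dist(X,\C)=O\big(\dist(X,\aff\C)+\dist(X,\Sn_+)\big)$.
\item[(b)] Suppose that $\Delta=P\dot P^T+\dot PP^T$ belongs to $\aff\C-\bar X$ for some matrix $\dot P$. If $\psi$ is convex and $\psi'(\bar X;\Delta)<0$, then (\ref{eq:kkt}) fails for every $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X^\circ\in\C$ have maximal rank. Its range contains the range of every matrix in $\C$, and so of every matrix in $\aff\C$. Let $Y$ be the projection of $X$ onto $\aff\C$. Then $(1-t)Y+tX^\circ$ is positive semidefinite for some $t=O(\dist(Y,\Sn_+))$, and so it lies in $\C$.

(b) We have $\bar X+t\Delta=(P+t\dot P)(P+t\dot P)^T+O(t^2)$. By (a), both $\Delta$ and $-\Delta$ are tangent to $\C$, so $\Delta$ is orthogonal to $N_\C(\bar X)$. It is also orthogonal to $\bar U$, because $\bar UP=0$. But every subgradient of $\psi$ at $\bar X$ has negative inner product with $\Delta$.
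\end{proof}

In \cite{SM} the linear equations and the constraint $X\succeq0$ are perturbed separately. By part (a), this gives the same notions of calmness and KKT point as Definition~\ref{def:calm}, provided the equations describe $\aff\C$. The given equations do so whenever $\C$ contains a positive definite matrix. Otherwise, passing to $\aff\C$ is facial reduction. It removes the failures of calmness that already occur in convex semidefinite programming.

\begin{proposition}\label{prop:counter}
Let $\C=\{X\in\mathbb S^3_+:\tr X=1,\ X_{12}=0,\ X_{22}=X_{33}\}$ and $\psi(X)=-X_{13}$. The set $\C$ is compact and contains $I/3$. The matrix $\bar X=e_1e_1^T$ gives a global minimizer of (\ref{eq:P}) that is not a KKT point.
\end{proposition}

\begin{proof}
If $xx^T\in\C$, then $x_1x_2=0$ and $x_2^2=x_3^2$, so $x_1x_3=0$. Thus every feasible matrix of rank one has objective value $1$ in (\ref{eq:rank}). Every other feasible matrix has value at least $3/2$. Now apply Lemma~\ref{lem:spec}(b) with $P=e_1$ and $\dot P=e_3$.
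\end{proof}

The argument in \cite{SM} correctly bounds the decrease of $n-\tr U$ by the size of the perturbation. The gap is in the treatment of $\psi$. Lipschitz continuity bounds its decrease by a multiple of $\|X-\bar X\|$, which can be much larger than the perturbation.

\subsection{Calmness and Randomized Rounding}

We call $\psi$ \emph{semiconcave} if near each point $\psi-c\|\cdot\|^2$ is concave for some $c$. Functions with locally Lipschitz gradient, finite concave functions, and sums of these are semiconcave.

\begin{definition}
For a nonempty closed subset $Z$ of a Euclidean space, the \emph{rounding error} of a point $x$ is
\[
\delta(x,Z)=\inf_\xi\ \big\{\|\E\xi-x\|+\E\|\xi-x\|^2\big\},
\]
where $\xi$ ranges over the random points of $Z$ that take finitely many values.
\end{definition}

\begin{lemma}\label{lem:calc}
Let $\bar x\in Z$, and let $Z'$ be another nonempty closed set.
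\begin{enumerate}
\item[(a)] For all $x,x',y$,
\begin{align*}
\delta(x,Z)&\le\dist(x,Z)+\dist(x,Z)^2,\\
\delta(x',Z)&\le2\delta(x,Z)+\|x-x'\|+2\|x-x'\|^2,\\
\delta((x,y),Z\times Z')&\le\delta(x,Z)+\delta(y,Z').
\end{align*}
\item[(b)] If $B$ is a closed ball centered at $\bar x$, then $\delta(x,Z\cap B)=O(\delta(x,Z))$ for $x$ near $\bar x$.
\item[(c)] Let $\Phi$ be a $C^2$ map, defined near $\bar x$, that sends the points of $Z$ near $\bar x$ into $Z'$. For $x$ near $\bar x$,
\[
\dist(\Phi(x),Z')=O(\dist(x,Z)),\qquad \delta(\Phi(x),Z')=O(\delta(x,Z)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use a constant $\xi$, the triangle inequality, and a pair of independent random points, respectively.

For (b), let $B$ have radius $2\eta$ and let $\|x-\bar x\|\le\eta$. Replace $\xi$ by $\bar x$ on the event $\xi\notin B$. On that event $\|\xi-x\|>\eta\ge\|\bar x-x\|$, so the second moment does not increase. On the same event $\|\xi-\bar x\|\le2\|\xi-x\|^2/\eta$, so the mean moves by at most $(2/\eta)\E\|\xi-x\|^2$.

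The first estimate in (c) holds because $\Phi$ is Lipschitz near $\bar x$. For the second, use (b) to confine $\xi$ to a small ball. Then take expectations in
\[
\Phi(\xi)-\Phi(x)=\Phi'(x)(\xi-x)+O(\|\xi-x\|^2),\qquad \|\Phi(\xi)-\Phi(x)\|^2=O(\|\xi-x\|^2).\qedhere
\]
\end{proof}

Part (i) of the next theorem is the classical link between error bounds and exact penalties \cite{Cl,BP,QPL}, included for comparison. The separation step in the proof of part (ii) is an elementary instance of duality for barycentric transport costs \cite{GRST}.

\begin{theorem}\label{thm:general}
Let $\C\subseteq\Sn_+$ be closed, and let $\bar X\in\C$ have rank $r$.
\begin{enumerate}
\item[(i)] The pair $(\bar X,\bar U)$ is calm for every locally Lipschitz $\psi$ for which it is a local minimizer of (\ref{eq:P}) if and only if
\begin{equation}\label{eq:EB}
\dist(X,\C_r)=O(\tau_r(X))\quad\mbox{for $X\in\C$ near $\bar X$.}
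\end{equation}
\item[(ii)] It is calm for every semiconcave $\psi$ for which it is a local minimizer of (\ref{eq:P}) if and only if
\begin{equation}\label{eq:RB}
\delta(X,\C_r)=O(\tau_r(X))\quad\mbox{for $X\in\C$ near $\bar X$.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:local} and Proposition~\ref{prop:calm}(iii).

(i) If $\bar X$ locally minimizes $\psi$ on $\C_r$, then $\psi(\bar X)\le\psi(X)+O(\dist(X,\C_r))$ near $\bar X$. So (\ref{eq:EB}) is sufficient. For necessity, take $\psi=-\dist(\cdot,\C_r)$.

(ii) Let $\psi$ be semiconcave, and let $B$ be a small ball about $\bar X$ such that $\bar X$ minimizes $\psi$ on $\C_r\cap B$. There is a constant $c$ such that each $X\in B$ has a matrix $\Psi$, with $\|\Psi\|\le c$, satisfying
\[
\psi(Y)\le\psi(X)+\ip{\Psi}{Y-X}+c\|Y-X\|^2\qquad(Y\in B).
\]
Let $Y$ be a random point of $\C_r\cap B$ and take expectations. This gives $\psi(\bar X)\le\psi(X)+c\,\delta(X,\C_r\cap B)$. By Lemma~\ref{lem:calc}(b), condition (\ref{eq:RB}) implies calmness.

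Suppose that (\ref{eq:RB}) fails. Choose $X_k\in\C$ with $X_k\to\bar X$ and $\delta_k:=\delta(X_k,\C_r)>k\tau_r(X_k)$. Lemma~\ref{lem:calc}(a) gives $\delta_k\to0$. By the definition of $\delta_k$, the convex hull of
\[
\{(Y-X_k,\ \|Y-X_k\|^2):Y\in\C_r\}
\]
is disjoint from the open convex set $\{(A,t):\|A\|+t<\delta_k\}$. A nonzero linear functional that is bounded above on the latter set is a positive multiple of $\ip{\Psi}A+t$ with $\|\Psi\|\le1$. The supremum of $\ip{\Psi}A+t$ on that set is $\delta_k$. Separation therefore yields $\Psi_k$, with $\|\Psi_k\|\le1$, such that
\[
\psi_k(Y):=\ip{\Psi_k}{Y-X_k}+\|Y-X_k\|^2-\delta_k\ \ge\ 0\qquad(Y\in\C_r).
\]
Put $\psi=\inf_k\psi_k$. The function $\psi-\|\cdot\|^2$ is an infimum of affine functions with bounded coefficients, so $\psi$ is finite and semiconcave. We have $\psi\ge0$ on $\C_r$, and $\psi(\bar X)=0$ because $\psi_k(\bar X)\to0$. Hence $(\bar X,\bar U)$ is a local minimizer. It is not calm, since $\psi(X_k)\le-\delta_k<-k\tau_r(X_k)$ for every $k$.
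\end{proof}

\section{Calmness of the SDCMPCC Formulation for Completion Problems}\label{sec:comp}

Let $G$ be a simple graph on $\{1,\dots,n\}$. In this section
\[
\C=\{X\in\Sn_+:\ X_{ij}=b_{ij}\ \mbox{whenever $i=j$ or $ij$ is an edge of $G$}\}.
\]
By \emph{data} we mean any $b$ for which this compact set is nonempty. No positive definite completion is assumed.

A \emph{hole} is an induced cycle of length at least four, and a graph without holes is \emph{chordal}. The graph $G$ is a \emph{clique sum} of two induced subgraphs if it is their union and their common vertices form a clique, possibly empty. Every chordal graph is built from complete graphs by clique sums \cite{Dir}. The \emph{join} $K_k\vee H$ is obtained from $H$ by adding $k\ge0$ vertices, each adjacent to all other vertices. We call a graph \emph{basic} if it is complete, or if it is $K_k\vee H$ where $H$ is a cycle or a complete bipartite graph $K_{2,t}$.

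An \emph{induced minor} is obtained by deleting vertices and contracting edges. Four graphs will be excluded:
\begin{itemize}
\item $W$, the graph $K_4$ with one edge subdivided once;
\item $\Theta$, two vertices joined by three internally disjoint paths of lengths $2$, $2$ and $3$;
\item the complete bipartite graph $K_{3,3}$;
\item the octahedron $K_{2,2,2}$.
\end{itemize}

\subsection{Reduction to Configurations of Vectors}

A configuration $p=(p_1,\dots,p_n)$ of vectors is a \emph{realization} if its Gram matrix lies in $\C$. Fix a dimension $r$, and let $Z$ be the set of realizations in $\R^r$. They need not span $\R^r$. Let $\varepsilon(p)$ be the largest residual $|\ip{p_i}{p_j}-b_{ij}|$ among the prescribed entries.

Call a configuration \emph{admissible} if it satisfies every linear relation $\sum_i\alpha_ip_i=0$ that holds for all realizations in all dimensions. Such coefficient vectors $\alpha$ form the common kernel of the matrices in $\C$. We consider two properties of a realization $\bar p\in Z$:
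\begin{enumerate}
\item[(E)] $\dist(p,Z)=O(\varepsilon(p))$ for admissible $p$ near $\bar p$;
\item[(R)] $\delta(p,Z)=O(\varepsilon(p))$ for admissible $p$ near $\bar p$.
\end{enumerate}
By Lemma~\ref{lem:calc}(a), (E) implies (R). Admissibility and the three quantities involved are invariant under orthogonal maps of $\R^r$. We may therefore rotate $\bar p$ and $p$ into a standard position.

\begin{proposition}\label{prop:gram}
Let $\bar p\in Z$ have Gram matrix $\bar X$. Then (E) implies (\ref{eq:EB}), and (R) implies (\ref{eq:RB}).
\end{proposition}

\begin{proof}
For $X\in\C$, let $X'$ be obtained by setting all but the $r$ largest eigenvalues to zero. Then $\|X-X'\|\le\tau_r(X)$ and $\ker X\subseteq\ker X'$. So $X'$ is the Gram matrix of an admissible configuration $p$ in $\R^r$ with $\varepsilon(p)\le\tau_r(X)$. As $X\to\bar X$, each cluster point of $p$ has Gram matrix $\bar X$ and is an orthogonal image of $\bar p$. Hence $p$ can be chosen to tend to $\bar p$. Apply Lemma~\ref{lem:calc}(c) to the Gram map, and pass from $X'$ to $X$ by Lemma~\ref{lem:calc}(a).
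\end{proof}

In the next lemma, the data on each smaller graph are read off from the smaller realization.

\begin{lemma}\label{lem:ops}
In each case below, $\bar p$ has (E) if the smaller realizations have (E), and it has (R) if they have (R).
\begin{enumerate}
\item[(a)] Either $b_{jj}=0$, or $ij$ is an edge with $b_{ij}^2=b_{ii}b_{jj}>0$. The smaller realization omits $\bar p_j$. Its graph is obtained by deleting $j$ or by contracting $ij$, respectively.
\item[(b)] The vertex $j$ is adjacent to all others and $b_{jj}>0$. The smaller realization, on $G-j$, consists of the projections of the other vectors onto $\bar p_j^\perp\cong\R^{r-1}$.
\item[(c)] $G$ is a clique sum of $G_1$ and $G_2$. The smaller realizations are the two restrictions of $\bar p$, both regarded in $\R^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we map an admissible $p$ to smaller admissible configurations with residual $O(\varepsilon(p))$. We also give a smooth map back that sends realizations to realizations and recovers $p$ up to $O(\varepsilon(p))$. Lemma~\ref{lem:calc} then gives the claim.

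(a) All realizations, and so all admissible configurations, satisfy $p_j=0$ in the first case and $p_j=(b_{ij}/b_{ii})p_i$ in the second. In every dimension, restoring $p_j$ by this formula is a linear bijection from the realizations of the smaller graph to those of $G$. The two maps drop and restore $p_j$.

(b) Rotate so that $\bar p_j$ and $p_j$ are positive multiples of $e_r$. For $i\neq j$, let $p_i'$ consist of the first $r-1$ coordinates of $p_i$. The map back is
\[
p_j=\sqrt{b_{jj}}\,e_r,\qquad p_i=\big(p_i',\ b_{ij}/\sqrt{b_{jj}}\big).
\]
It recovers $p$ up to $O(\varepsilon(p))$, and $p'$ has residual $O(\varepsilon(p))$. To check admissibility, let $\alpha$ be a relation common to all realizations of the smaller problem. Every realization $q$ of $G$ then satisfies $\sum_{i\neq j}\alpha_i(q_i-(b_{ij}/b_{jj})q_j)=0$. So does $p$, and dropping the last coordinate gives $\sum_i\alpha_ip_i'=0$.

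(c) Realizations of $G$ restrict to realizations of $G_1$ and $G_2$, so admissible configurations restrict to admissible ones. Let $S$ be the common clique, and choose $S_0\subseteq S$ indexing a basis of the span of $\{\bar p_i:i\in S\}$. Extend this basis to one of $\R^r$ by fixed vectors. For $q$ near $\bar p$, apply the Gram--Schmidt process to $(q_i)_{i\in S_0}$ followed by the fixed vectors. This defines an orthogonal matrix $Q(q)$ that depends smoothly on $q$.

Given configurations $q^1$ and $q^2$ on $G_1$ and $G_2$, use $q^1_i$ on $G_1$ and $Q(q^1)Q(q^2)^Tq^2_i$ on the remaining vertices. Applied to the restrictions of $p$, this map returns $p$. If $q^1$ and $q^2$ are realizations, they have the same Gram matrix on $S$. Then $Q(q^1)Q(q^2)^T$ sends $q^2_i$ to $q^1_i$ for $i\in S_0$, and hence for all $i\in S$. So the result is a realization of $G$.
\end{proof}

Rescaling the vectors by nonzero constants preserves (E) and (R). If case (a) does not apply, we may therefore assume that the data are \emph{reduced}: $b_{ii}=1$ for all $i$, and $|b_{ij}|<1$ on all edges.

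\begin{proposition}\label{prop:chordal}
If $G$ is chordal, or if $r\le2$, then every realization has (E).
\end{proposition}

\begin{proof}
For complete graphs, remove one vertex at a time by Lemma~\ref{lem:ops}(a) or (b). Chordal graphs then follow from Lemma~\ref{lem:ops}(c).

Let $r\le2$. By induction on $n$ we may assume that the data are reduced. If $r\leq1$ there are no edges, and $G$ is chordal. If $r=2$, normalize each $p_i$, which moves it by $O(\varepsilon(p))$, and let $\theta_i$ be its polar angle. Since $\sin(\bar\theta_i-\bar\theta_j)\ne0$ on each edge, the angles satisfy the linear equations $\theta_i-\theta_j=\bar\theta_i-\bar\theta_j$ up to $O(\varepsilon(p))$. This system is consistent, so the angles are within $O(\varepsilon(p))$ of a solution.
\end{proof}

\subsection{Rounding for Cycles and for $K_{2,t}$}

Two types of singularity occur for these graphs, and both can be rounded explicitly.

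\begin{lemma}\label{lem:models}
\begin{enumerate}
\item[(a)] Let $Z_1=\{(\sigma,x_1,\dots,x_k):\|x_i\|^2=\sigma\mbox{ for all }i\}$, where each $x_i$ ranges over a space of positive dimension. If $\big|\|x_i\|^2-\sigma\big|\le\epsilon$ for all $i$, then $\delta((\sigma,x),Z_1)\le(2k+1)\epsilon+\epsilon^2$.
\item[(b)] Let $Z_2=\{(w,M):Mw=0\}$, where $w$ is a vector and $M$ a matrix. Then $\delta((w,M),Z_2)\le2\|Mw\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R=\max_i\|x_i\|$. Replace $\sigma$ by $R^2$, a change of at most $\epsilon$. Write $x_i=\|x_i\|u_i$ with $\|u_i\|=1$. Replace $x_i$ by $\pm Ru_i$, with probabilities chosen so that the mean is $x_i$. The variance is $R^2-\|x_i\|^2\le2\epsilon$.

(b) Assume $Mw\ne0$, and put $u=w/\|w\|$, $v=Mu$ and $\theta=\|w\|/(\|w\|+\|v\|)$. Choose
\[
\big(w/\theta,\ M-vu^T\big)\ \mbox{ with probability }\theta,\qquad
\Big(0,\ M+\frac{\theta}{1-\theta}vu^T\Big)\ \mbox{ with probability }1-\theta .
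\]
Both points lie in $Z_2$, and the mean is $(w,M)$. The variance is
\[
\frac{1-\theta}{\theta}\|w\|^2+\frac{\theta}{1-\theta}\|v\|^2=2\|w\|\|v\|=2\|Mw\|.\qedhere
\]
\end{proof}

The quadratic normal form in the next proof is familiar from the study of spherical polygons \cite{KM}.

\begin{proposition}\label{prop:cycle}
Every realization of a cycle has (R). If it spans $\R^r$, it has (E).
\end{proposition}

\begin{proof}
Number the vertices $1,\dots,n$ around the cycle. Triangles and paths are chordal, and Lemma~\ref{lem:ops}(a) preserves the span. By induction we may assume that $n\ge4$ and the data are reduced. Adjacent vectors are then linearly independent.

If the map from $p$ to its prescribed inner products is a submersion at $\bar p$, then (E) holds. Otherwise there is a nonzero symmetric matrix $\Omega$, supported on the diagonal and the edges, such that
\begin{equation}\label{eq:stress}
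\Omega_{i,i-1}\bar p_{i-1}+\Omega_{ii}\bar p_i+\Omega_{i,i+1}\bar p_{i+1}=0\qquad\mbox{for all $i$ modulo $n$.}
\end{equation}
If $\Omega_{i,i-1}=0$, then (\ref{eq:stress}) gives $\Omega_{ii}=\Omega_{i,i+1}=0$, and going around the cycle gives $\Omega=0$. So all edge entries are nonzero. It follows that $\bar p$ spans a plane $\Pi$, and that a vector in $\ker\Omega$ is determined by its first two entries.

The coordinates of $\bar p$ supply two independent vectors in $\ker\Omega$. Thus $\ker\Omega$ is a complement of $\{v:v_1=v_2=0\}$. The submatrix $\Omega^\circ=(\Omega_{ij})_{i,j\ge3}$ is therefore nonsingular, and it is indefinite if $\Omega$ is. By (\ref{eq:stress}), every configuration satisfies
\begin{equation}\label{eq:energy}
\sum_{i,j}\Omega_{ij}\big(\ip{p_i}{p_j}-b_{ij}\big)=\sum_{i,j}\Omega_{ij}\ip{p_i}{p_j}=\sum_{i,j}\Omega_{ij}\ip{p_i-\bar p_i}{p_j-\bar p_j},
\end{equation}
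where the sums run over the support of $\Omega$.

For small $z=(z_3,\dots,z_n)$, with $z_i\in\Pi^\perp$, define a configuration $p(z)$ as follows. Put $p_1=\bar p_1$ and $p_2=\bar p_2$. For $i=3,\dots,n$ in turn, give $p_i$ the component $z_i$ in $\Pi^\perp$, and determine its component in $\Pi$ from $\|p_i\|^2=1$ and $\ip{p_{i-1}}{p_i}=b_{i-1,i}$. The implicit function theorem applies because $\bar p_{i-1}$ and $\bar p_i$ are independent. The map $p(z)$ is smooth, and its components in $\Pi$ differ from $\bar p$ by $O(\|z\|^2)$.

Only the constraint on the edge $n1$ can fail at $p(z)$. By (\ref{eq:energy}),
\[
g(z):=2\Omega_{n1}\big(\ip{p_n(z)}{p_1(z)}-b_{n1}\big)=\sum_{i,j\ge3}\Omega_{ij}\ip{z_i}{z_j}+O(\|z\|^4).
\]

Let $p$ be admissible and near $\bar p$. Rotate it slightly so that $p_1$ is a multiple of $\bar p_1$ and $p_2\in\Pi$, and let $z$ collect its components in $\Pi^\perp$. The same application of the implicit function theorem gives $p=p(z)+O(\varepsilon(p))$. Hence $g(z)=O(\varepsilon(p))$.

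If $r=2$, then $z=0$ and (E) holds. This proves the second assertion. If $\Omega$ is semidefinite, then (\ref{eq:energy}) shows that every realization satisfies the relations (\ref{eq:stress}). So does the admissible configuration $p$. Again $z=0$ and (E) holds.

In the remaining case $r\ge3$, and $g$ has a nonsingular indefinite Hessian at its critical point $0$. The Morse lemma gives smooth coordinates in which $g=\|x_1\|^2-\|x_2\|^2$, with $x_1$ and $x_2$ both of positive dimension. Apply Lemma~\ref{lem:models}(a) with $\sigma=\|x_1\|^2$, and then Lemma~\ref{lem:calc}.
\end{proof}

\begin{proposition}\label{prop:K2t}
Every realization of $K_{2,t}$ has (R).
\end{proposition}

\begin{proof}
Deleting a vertex or contracting an edge leaves $K_{2,t-1}$ or a chordal graph. By induction we may assume that the data are reduced. Let the parts be $\{1,2\}$ and $\{3,\dots,n\}$. Let $p$ be admissible and near $\bar p$, and write $\varepsilon=\varepsilon(p)$.

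\emph{Case 1: $\bar p_1$ and $\bar p_2$ are independent.}
Rotate so that $p_1$ is a positive multiple of $e_1$, and $p_2$ lies in $\Pi=\mathrm{span}(e_1,e_2)$ with positive second coordinate. Do the same for $\bar p$. Put $s=\ip{p_1}{p_2}$ and $\bar s=\ip{\bar p_1}{\bar p_2}$, and let $z_i$ be the component of $p_i$ in $\Pi^\perp$. Up to $O(\varepsilon)$, the configuration $p$ equals
\begin{equation}\label{eq:chart}
p_1=e_1,\qquad p_2=se_1+\sqrt{1-s^2}\,e_2,\qquad p_i=\pi_i(s)+z_i\quad(i\ge3).
\end{equation}
Here $\pi_i(s)\in\Pi$ has inner products $b_{1i}$ and $b_{2i}$ with the first two vectors. The configuration (\ref{eq:chart}) is a realization exactly when, for all $i\ge3$,
\begin{equation}\label{eq:hi}
\|z_i\|^2=h_i(s):=\frac{(1-b_{1i}^2)(1-b_{2i}^2)-(s-b_{1i}b_{2i})^2}{1-s^2}.
\end{equation}
Our $(s,z)$ satisfies these equations up to $O(\varepsilon)$. The numerator in (\ref{eq:hi}) is the Gram determinant on $\{1,2,i\}$. It is a concave quadratic in $s$ with two distinct roots.

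Let $J=\{i:h_i(\bar s)=0\}$, so that $h_i'(\bar s)\ne0$ for $i\in J$. For $i\notin J$ we have $\bar z_i\ne0$, and we replace $z_i$ in (\ref{eq:chart}) by $\sqrt{h_i(s)}\,z_i/\|z_i\|$. The resulting map $\Phi(s,z)$ is smooth and still equals $p$ up to $O(\varepsilon)$. It gives a realization whenever (\ref{eq:hi}) holds for all $i\in J$. If $J$ is empty, (E) follows, so assume that it is not.

Suppose that two of the slopes $h_i'(\bar s)$, $i\in J$, have opposite signs. The corresponding Gram determinants are both nonnegative only at $\bar s$, so every realization has $s=\bar s$. For $i\in J$, every realization then has $p_i$ equal to the same linear combination of $p_1$ and $p_2$. Admissibility gives $z_i=0$ for $i\in J$. The same conclusion is trivial if $r=2$. In both situations (\ref{eq:hi}) gives $s-\bar s=O(\varepsilon)$, and the realization $\Phi(\bar s,z)$ proves (E).

Otherwise $r\ge3$ and the slopes have a common sign. For $i\in J$, write $h_i(s)=\sigma\gamma_i(s)^2$, where $\sigma=\pm(s-\bar s)$ and $\gamma_i$ is smooth and positive. In the variables $x_i=z_i/\gamma_i(s)$, the equations become $\|x_i\|^2=\sigma$. Lemmas~\ref{lem:models}(a) and~\ref{lem:calc} give (R).

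\emph{Case 2: $\bar p_2=\pm\bar p_1$.}
After changing the sign of the second vector, we may assume that $\bar p_1=\bar p_2=e_r$. Then $b_{1i}=b_{2i}=:\beta_i$. Rotate so that $p_1+p_2$ is a positive multiple of $e_r$. Let $w$, $-w$ and $m_i$ consist of the first $r-1$ coordinates of $p_1$, $p_2$ and $p_i$. Let $M$ have rows $m_i^T$, and put $h=\sqrt{1-\|w\|^2}$. Define $\Phi(w,M)$ by
\[
p_1=(w,h),\qquad p_2=(-w,h),\qquad p_i=\Big(\sqrt{1-\beta_i^2/h^2}\ \frac{m_i}{\|m_i\|},\ \frac{\beta_i}{h}\Big)\quad(i\ge3).
\]
This map is smooth near $(0,\bar M)$, since $\|\bar m_i\|^2=1-\beta_i^2>0$. It gives a realization whenever $Mw=0$.

In the given configuration, the last coordinates of $p_1$ and $p_2$ are $h+O(\varepsilon)$. Subtracting the equations on the edges $1i$ and $2i$ gives $\ip{m_i}w=O(\varepsilon)$. Adding them shows that the last coordinate of $p_i$ is $\beta_i/h+O(\varepsilon)$. The diagonal equation then determines $\|m_i\|$ up to $O(\varepsilon)$. Hence $Mw=O(\varepsilon)$ and $p=\Phi(w,M)+O(\varepsilon)$. Lemmas~\ref{lem:models}(b) and~\ref{lem:calc} give (R).
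\end{proof}

\subsection{Failure of the KKT Conditions}

A \emph{witness} for $G$ consists of a configuration $\bar p$, vectors $\dot p_i$ and a convex function $\psi$, with the following properties. The data are read off from the Gram matrix $\bar X$ of $\bar p$. The matrix $\bar X$ is a local minimizer of $\psi$ on $\C_r$, where $r=\rank\bar X$. Finally, the matrix with entries
\[
\Delta_{ij}=\ip{\dot p_i}{\bar p_j}+\ip{\bar p_i}{\dot p_j}
\]
lies in $\aff\C-\bar X$ and satisfies $\psi'(\bar X;\Delta)<0$.

By Proposition~\ref{prop:local} and Lemma~\ref{lem:spec}(b), a witness gives a local minimizer of (\ref{eq:P}) that is not a KKT point. When there is a positive definite completion, the condition $\Delta\in\aff\C-\bar X$ only says that $\Delta$ vanishes on the diagonal and on the edges.

\begin{proposition}\label{prop:witness}
Each of $W$, $\Theta$, $K_{3,3}$ and $K_{2,2,2}$ has a witness with $\psi$ linear. Each graph consisting of a hole of length four and a fifth vertex not adjacent to all of it has a witness with $\psi$ piecewise linear. In all cases the data have a positive definite completion.
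\end{proposition}

\begin{proof}
Vectors $\dot p_i$ that are not listed are zero. In each case, substitution shows that $\Delta$ vanishes on the prescribed entries and that $\psi'(\bar X;\Delta)=-1$. We verify strict feasibility and local minimality.

\emph{Five vertices, including $W$.}
Let the hole be $1,3,2,4$, and let the neighbors of $5$ be any subset of $\{1,2,4\}$. Take
\[
\bar p=(e_1+e_2,\ e_1-e_2,\ e_1,\ e_1,\ e_3),\qquad \dot p_3=e_3,\qquad \psi=-X_{35}+|X_{45}|+2|X_{15}|+2|X_{25}|.
\]
If $s=X_{12}\in(-2,2)$, the projections of $p_3$ and $p_4$ onto $\mathrm{span}(p_1,p_2)$ both equal
\begin{equation}\label{eq:pi}
\pi=\frac{p_1+p_2}{2+s},\qquad\mbox{with}\quad \|\pi\|^2=\frac2{2+s}.
\end{equation}
Take $s=1$, and use three new orthogonal directions for $p_3-\pi$, $p_4-\pi$ and $p_5$. This gives a positive definite completion.

A realization in $\R^3$ near $\bar p$ has $p_3-\pi=\pm(p_4-\pi)$. Hence $|X_{35}|\le|X_{45}|+2|\ip{\pi}{p_5}|$, and so $\psi\ge0=\psi(\bar X)$. When $5$ is adjacent to $1$, $2$ and $4$, the graph is $W$. The three absolute values then vanish on $\C$ and can be dropped.

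\emph{The graph $\Theta$.}
Let the three paths be $1,3,2$ and $1,4,2$ and $1,5,6,2$. Take
\[
\bar p=(e_1,\ e_1,\ e_3,\ e_2,\ e_2,\ e_1+e_2),\qquad\dot p_6=e_3,\qquad\psi=X_{35}-X_{36}.
\]
Setting $X_{25}=1/2$ and the other free entries to zero gives a positive definite completion.

In a nearby realization in $\R^3$, the unit vectors $p_1$ and $p_2$ are orthogonal to the independent vectors $p_3$ and $p_4$. So $p_1=p_2$. The data then give $\|p_6-p_2-p_5\|^2=0$, whence $\psi=-X_{23}=0$.

\emph{The graph $K_{3,3}$.}
Let the parts be $\{1,2,3\}$ and $\{4,5,6\}$. Take
\[
\bar p=(e_1,\ e_2,\ e_3,\ e_1+2e_2,\ 2e_1+e_2,\ e_2+e_3),\qquad\dot p_1=e_3,\quad\dot p_6=-e_1,\qquad\psi=-X_{13}.
\]
Write the Gram matrix of $p_1,p_2,p_3$ as $I+T$, where $T$ is small and has zero diagonal. For $j\ge4$, the projection of $p_j$ onto their span has squared norm
\[
\bar p_j^T(I+T)^{-1}\bar p_j=\|\bar p_j\|^2-\bar p_j^TT\bar p_j+\|T\bar p_j\|^2+O(\|T\|^3).
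\]
If all off-diagonal entries of $T$ equal a small positive number, this is less than $\|\bar p_j\|^2$ for each $j$. Three new orthogonal directions then give a positive definite completion.

In $\R^3$ the projection is $p_j$ itself, so $\bar p_j^TT\bar p_j=\|T\bar p_j\|^2+O(\|T\|^3)$. For $j=4,5,6$ the left sides are $4T_{12}$, $4T_{12}$ and $2T_{23}$. Thus $T_{12}$ and $T_{23}$ are $O(\|T\|^2)$. Subtracting the first two equations gives $3T_{13}^2=O(\|T\|^3)$. So $T=0$ near $\bar p$, and $\psi=0$ there.

\emph{The graph $K_{2,2,2}$.}
Let the nonadjacent pairs be $12$, $34$ and $56$. Take
\[
\bar p=(e_1+e_2,\ e_1-e_2,\ e_1+e_3,\ e_1,\ e_3,\ e_4),\qquad\dot p_3=-e_4,\quad\dot p_6=e_3,\qquad\psi=-X_{56}.
\]
For a positive definite completion, start from the independent vectors $p_1,\dots,p_4$ constructed in the first case. Take $p_5$ and $p_6$ orthonormal and orthogonal to them, and add $p_5$ to $p_3$.

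In a nearby realization in $\R^4$, the vectors $p_1$ and $p_2$ span the plane orthogonal to $p_5$ and $p_6$. This plane contains $p_4$, so $\pi=p_4$ in (\ref{eq:pi}). Then $p_3-\pi$ is a unit vector whose inner product with $p_5$ is $1$. Hence $p_5=p_3-p_4$, and $X_{56}=X_{36}-X_{46}=0$.
\end{proof}

The last two witnesses are versions of classical frameworks that are rigid but infinitesimally flexible \cite{BR,Bl}.

The failure also occurs for the distance constraints $X_{ii}+X_{jj}-2X_{ij}=d_{ij}^2$ used in the experiments of \cite{SM}. On $W$, labeled as above, read the distances from $\bar p=(-e_1,e_1,0,e_2,-e_2)$. Nearby planar realizations are congruent to $\bar p$, so $\bar X$ locally minimizes $\psi=X_{33}+X_{44}-2X_{34}$ among feasible matrices of rank two. A positive definite feasible matrix is obtained by folding along the edge $45$, lifting $p_3$ into a fourth dimension and translating into a fifth. Lemma~\ref{lem:spec}(b) applies with $\dot p_3=e_2$.

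\begin{lemma}\label{lem:minor}
If an induced minor $H$ of $G$ has a witness, then so does $G$. Linearity and piecewise linearity of $\psi$ are preserved.
\end{lemma}

\begin{proof}
There are disjoint connected vertex sets $V_a$ in $G$, one for each vertex $a$ of $H$, such that an edge joins $V_a$ to $V_{a'}$ exactly when $aa'$ is an edge of $H$. Assign $\bar p_a$ and $\dot p_a$ to every vertex of $V_a$, and assign zero vectors to the remaining vertices.

With the resulting data, every realization of $G$ is constant on each $V_a$ and zero elsewhere. The feasible set for $G$ is therefore the image of that for $H$ under $X\mapsto LXL^T$, where the columns of $L$ are the indicator vectors of the sets $V_a$. This map is linear and injective, and it preserves rank. It carries the direction $\Delta$ for $H$ to the one for $G$. For the objective, apply $\psi$ to the principal submatrix indexed by one vertex from each $V_a$.
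\end{proof}

\subsection{Classification of the Graphs}

The next argument examines how the rest of a graph attaches to a hole, in the manner of the decomposition theorem of \cite{CCKV}.

\begin{proposition}\label{prop:structure}
If none of $W$, $\Theta$, $K_{3,3}$ and $K_{2,2,2}$ is an induced minor of $G$, then $G$ is built from basic graphs by clique sums.
\end{proposition}

\begin{proof}
By induction we may assume that no clique, including the empty one, separates $G$. If $G$ is chordal, it is then complete. Otherwise let $H$ be any hole, and let $K=K(H)$ be the set of vertices outside $H$ that are adjacent to all of $H$. For a vertex set $D$ disjoint from $H$, let $N(D)$ be its set of neighbors on $H$.

\emph{Step 1: $K$ is a clique.}
Otherwise keep two nonadjacent vertices of $K$ and contract $H$ to length four. This gives $K_{2,2,2}$.

\emph{Step 2: if $D$ is connected and $|N(D)|\ge3$, then $N(D)$ is all of $H$.}
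Suppose that $v\in H$ is not in $N(D)$. Split the path $H-v$ into three subpaths, each meeting $N(D)$. Contracting these subpaths and $D$ gives $W$.

\emph{Step 3: each component of $G-H-K$ has at most two neighbors on $H$.}
Otherwise choose a minimal connected subset $D$ of the component with $|N(D)|\ge3$. By Step 2, $N(D)$ is all of $H$, while each single vertex of $D$ has at most two neighbors on $H$. Let $x$ be a leaf of a spanning tree of $D$. By minimality, $|N(D-x)|\le2$. So $H$ has length four, and $N(x)$ and $N(D-x)$ are complementary pairs.

Contract $D-x$ to one vertex. If the pairs are nonadjacent we obtain $K_{3,3}$. If they are adjacent we obtain the triangular prism, and contracting an edge of one of its triangles gives $W$. Both are excluded.

\emph{Step 4: if $G-H-K$ is nonempty, then $H$ has length four and all its components attach to the same nonadjacent pair of $H$.}
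Let $D$ be a component. If $N(D)$ were a clique, the clique $K\cup N(D)$ would separate $D$ from the rest of $H$. So $N(D)$ is a nonadjacent pair. If $H$ had length at least five, then $H\cup D$ would contract to $\Theta$. Suppose that another component $D'$ attached to the other nonadjacent pair. Contracting $D$ to a vertex, and $D'$ into one of its neighbors on $H$, would give $W$.

\emph{Step 5: conclusion.}
If $G-H-K(H)$ is empty for some hole $H$, then $G$ is basic. Otherwise every hole has length four. Take a hole $H=1,3,2,4$ whose components attach to $\{1,2\}$, and let $D$ be one of them. A shortest path from $1$ to $2$ through $D$ forms a hole with the vertex $3$. Hence some $x\in D$ is adjacent to both $1$ and $2$.

Consider the hole $H'=1,3,2,x$. It shares three vertices with $H$, so Step 2 gives $K(H')=K$. The vertex $4$ is by itself a component of $G-H'-K$, and it attaches to $\{1,2\}$. By Step 4 for $H'$, no component of $G-H'-K$ is adjacent to $x$. Therefore $D=\{x\}$, and the neighbors of $x$ are exactly $K\cup\{1,2\}$. As $D$ was arbitrary, $G$ is the join of the clique $K$ with some $K_{2,t}$.
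\end{proof}

\begin{theorem}\label{thm:smooth}
For a graph $G$ the following are equivalent.
\begin{enumerate}
\item[(i)] For all data and all semiconcave $\psi$, every local minimizer of (\ref{eq:P}) is calm and is a KKT point.
\item[(ii)] For all data and all linear $\psi$, every local minimizer of (\ref{eq:P}) is a KKT point.
\item[(iii)] None of $W$, $\Theta$, $K_{3,3}$ and $K_{2,2,2}$ is an induced minor of $G$.
\item[(iv)] $G$ is built by clique sums from complete graphs and from joins $K_k\vee H$, where $k\ge0$ and $H$ is a cycle or a graph $K_{2,t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Proposition~\ref{prop:witness} and Lemma~\ref{lem:minor} show that (ii) implies (iii). Proposition~\ref{prop:structure} shows that (iii) implies (iv). Under (iv), every realization has (R), by Propositions~\ref{prop:chordal}, \ref{prop:cycle} and~\ref{prop:K2t} and Lemma~\ref{lem:ops}. Then (i) follows from Proposition~\ref{prop:gram}, Theorem~\ref{thm:general}(ii) and Proposition~\ref{prop:calm}.
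\end{proof}

\begin{theorem}\label{thm:lip}
For a graph $G$ the following are equivalent.
\begin{enumerate}
\item[(i)] For all data and all locally Lipschitz $\psi$, every local minimizer of (\ref{eq:P}) is calm and is a KKT point.
\item[(ii)] For all data and all convex piecewise linear $\psi$, every local minimizer of (\ref{eq:P}) is a KKT point.
\item[(iii)] $G$ is chordal, or $G=K_k\vee H$ with $k\geq0$ and $H$ a cycle.
\end{enumerate}
For every graph, the conclusion of (i) holds at local minimizers of rank at most two.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), and suppose that $G$ has a hole $H$. If a vertex outside $H$ is not adjacent to some $v\in H$, contract the path $H-v$ to three vertices. This produces one of the five-vertex graphs of Proposition~\ref{prop:witness} as an induced minor, which Lemma~\ref{lem:minor} rules out. So every vertex outside $H$ is adjacent to all of $H$. These vertices form a clique, because $K_{2,2,2}$ is ruled out in the same way. Hence (iii) holds.

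Assume (iii). A matrix $\bar X\in\C$ of rank $r$ is the Gram matrix of a realization that spans $\R^r$. The operations in Lemma~\ref{lem:ops}(a) and (b) preserve the property of spanning. So this realization has (E), by Propositions~\ref{prop:chordal} and~\ref{prop:cycle}. If $r\le2$, it has (E) for every graph. Proposition~\ref{prop:gram} and Theorem~\ref{thm:general}(i) now give both (i) and the last assertion.
\end{proof}

Together the two theorems show that (\ref{eq:RB}) is strictly weaker than (\ref{eq:EB}). For example, on $K_{2,3}$ the rounding bound holds at every feasible matrix, while the error bound fails for some strictly feasible data. The rank bound in Theorem~\ref{thm:lip} cannot be raised, since the witness for $W$ has rank three.

\section{Exactness of the Penalty Scheme}\label{sec:pen}

The algorithm of \cite{SM} is applied to the penalty formulation
\begin{equation}\label{eq:pen}
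\mbox{minimize}\quad f_\rho(X,U)\qquad\mbox{subject to}\quad X\in\C,\ U\in\U .
\end{equation}
Call it \emph{exact} if (\ref{eq:pen}) and (\ref{eq:P}) have the same global minimizers for all large $\rho$. The passage from calmness to exactness is a standard compactness argument; compare \cite{LBP}.

\begin{proposition}\label{prop:exact}
If $\C$ is compact, then (\ref{eq:pen}) is exact if and only if every global minimizer of (\ref{eq:P}) is calm.
\end{proposition}

\begin{proof}
Necessity follows from Proposition~\ref{prop:calm}(ii). For sufficiency, let $v$ be the optimal value of (\ref{eq:P}). Suppose that $\rho_k\to\infty$ and that $(X_k,U_k)$ solves (\ref{eq:pen}) for $\rho_k$, with $\ip{X_k}{U_k}>0$. Since $f_{\rho_k}(X_k,U_k)\le v$, a subsequence converges to a global minimizer of (\ref{eq:P}). By calmness there is a fixed $\rho$ such that $f_\rho(X_k,U_k)\ge v$ far along this subsequence. Once $\rho_k>\rho$, this gives $f_{\rho_k}(X_k,U_k)>v$, a contradiction.

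So for large $\rho$ all minimizers of (\ref{eq:pen}) are feasible in (\ref{eq:P}). The two solution sets then agree.
\end{proof}

\begin{theorem}\label{thm:pen}
For completion problems on $G$, the penalty formulation is exact for all data and all semiconcave $\psi$ if and only if $G$ satisfies the conditions of Theorem~\ref{thm:smooth}. It is exact for all data and all locally Lipschitz $\psi$ if and only if $G$ satisfies the conditions of Theorem~\ref{thm:lip}.
\end{theorem}

\begin{proof}
Sufficiency follows from those theorems and Proposition~\ref{prop:exact}. If the conditions fail, their proofs supply a witness, with $\psi$ linear in the first case. Its matrix $\bar X$ is a local minimizer of (\ref{eq:rank}), because nearby matrices cannot have smaller rank and $\psi$ is continuous. Since $\C$ is compact, adding $c\|X-\bar X\|^2$ to $\psi$ with $c$ large makes $\bar X$ a global minimizer. We still have a witness, so this minimizer is not calm.
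\end{proof}

The bounds are also global. If $G$ is chordal and $\C_r\neq\emptyset$, then $\dist(X,\C_r)\le\kappa\tau_r(X)$ on all of $\C$, for some $\kappa$. Indeed, Propositions~\ref{prop:gram} and~\ref{prop:chordal} give this near each point of the compact set $\C_r$, and $\tau_r$ is bounded away from zero on the rest of $\C$. The bound of \cite{BP} for correlation matrices is the case of unit diagonal and no edges. For the graphs of Theorem~\ref{thm:smooth}, the same argument gives $\delta(X,\C_r)\le\kappa\tau_r(X)$ on $\C$.

\section{Conclusions}

Local minimizers of the SDCMPCC formulation need not be KKT points once the objective contains a nonconstant term $\psi$. On any closed feasible set, calmness for all Lipschitz objectives is equivalent to an error bound, and calmness for all semiconcave objectives is equivalent to the weaker rounding bound. For positive semidefinite completion we found all graphs on which each property holds for all data. These are also the graphs on which the penalty formulation is always exact.

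Some questions remain open. The four excluded graphs fail with strictly feasible data, but Lemma~\ref{lem:minor} passes to larger graphs through singular data. We have not classified the graphs on which calmness holds for all strictly feasible data. Distance completion is covered when one point is fixed at the origin and its distances to all other points are known, and we have not classified general distance graphs. Finally, our constants depend on the data, and explicit values would help in choosing the penalty parameter.

\end{document}
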